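# Solvability for All Data Implies Linear Convergence: Systems of Lipschitz Operators under Quadratic Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study square systems in an infinite-dimensional Hilbert space whose equations are real linear combinations of the unknowns and of the values of finitely many Lipschitz operators. Each operator ranges independently over a class that contains a multiple of the identity and is defined by an arbitrary family of quadratic inequalities on increments. Monotonicity is not required. We prove that if such a system is solvable for all linear data, then it is uniquely solvable for all nonlinear data, and an explicit derivative-free iteration converges linearly at a dimension-free rate. One number $R\in[0,1]$, defined through conformal maps, decides whether this happens. The best rate $\rho$ of deterministic methods satisfies $R\le\rho\le1-c_0(1-R)^{10}$, with an absolute constant $c_0>0$. The lower bound comes from linear operators, so nonlinear systems are at most polynomially harder than linear ones. We apply the result to systems of general variational inequalities and to bi-Lipschitz operators that turn increments through at most a fixed angle less than $\pi$.

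## 1. Introduction

Since the work of Stampacchia [1], variational inequalities have commonly been solved by rewriting them as equations involving a metric projection. Noor [2] extended this approach to general variational inequalities, and Verma [3] and many others extended it to coupled systems. Inchan and Petrot [4] treated a cyclic system of three general variational inequalities with different operators, together with a fixed point problem for a Lipschitz mapping.

Results of this kind share a pattern. The operators are assumed to be Lipschitz and strongly monotone or relaxed cocoercive, and a condition on the constants is found under which one particular iteration is a contraction. This leaves three questions. For which constants is the system always solvable? Can a solution be computed whenever the hypotheses guarantee one? How fast is the best method? A special case of the last question appears in [4, Remark 3.13].

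Parts of the answer are known in neighbouring subjects. Quadratic hypotheses can be described by plane sets, called scaled relative graphs [5, 6]. In control theory, separation and homotopy arguments give well-posedness of interconnected operators [7, 8], and the lossless S-procedure gives converse statements [9]. These results do not estimate the cost of finding a solution. For one *linear* equation, that cost is governed by the Green function of a set containing the spectrum [10–12]. For nonlinear problems without monotonicity, global methods are available under particular inequalities, such as semimonotonicity [13] or cohypomonotonicity with modulus below the reciprocal of the Lipschitz constant [14].

In this paper we treat the three questions for all square systems with real coefficients and all quadratic hypotheses that include a Lipschitz bound and admit a multiple of the identity. For independently varying operators, Theorem 3.2 answers the first two exactly and the third up to an absolute power, independent of the number of operators. It thus extends the Green-function theory, up to that power, to global nonlinear problems and to systems. To our knowledge, this comparison of rates is new even for one nonmonotone equation. Corollary 3.6 treats variational inequalities in which an operator or a projection occurs several times.

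The solvability criterion adapts the ideas of [7, 9]. Nested continuation has been used for monotone equations, for example in [15], and our lower bound uses the rotation argument of Nemirovsky [16]. The main new step is a continuation scheme whose cost only doubles at each stage. The Koebe distortion estimates then compare its cost with the obstruction produced by linear examples.

## 2. Preliminaries

Throughout, $H$ is an infinite-dimensional real Hilbert space, and $H^m$ carries the Hilbert product norm. Real matrices act on $H^m$ in the usual way. For real $a,b,c$, we consider a form and its *symbol*:
$$Q(u,v)=a\|u\|^2+2b\langle u,v\rangle+c\|v\|^2,\qquad \widehat Q(z)=a+2b\operatorname{Re}z+c|z|^2. \tag{2.1}$$
We also apply $Q$ to pairs of real numbers.

*Definition 2.1.* Let $\mathcal Q$ be a finite or infinite family of forms, and put
$$K=\{z\in\mathbb C:\widehat Q(z)\ge0\text{ for all }Q\in\mathcal Q\}.$$
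We call $K$ a *quadratic region* if it is bounded, meets $\mathbb R$, and has more than one point. We denote by $\mathcal G(K)$ the class of mappings $T:H\to H$ such that
$$Q(x-y,Tx-Ty)\ge0,\qquad \forall x,y\in H,\ Q\in\mathcal Q.$$

The excluded case of one real point describes the mappings $\lambda I+\text{constant}$, which can be absorbed into the coefficients of a system.

For $u\ne0$, choose $z$ with $\operatorname{Re}z=\langle u,v\rangle/\|u\|^2$ and $|z|=\|v\|/\|u\|$. Then $Q(u,v)=\widehat Q(z)\|u\|^2$. Hence members of $\mathcal G(K)$ satisfy every quadratic inequality whose symbol is nonnegative on $K$. In particular, they are Lipschitz with constant $\max_K|z|$, and
$$\|(T-tI)x-(T-tI)y\|\ge d_K(t)\|x-y\|,\qquad t\in\mathbb R, \tag{2.2}$$
where $d_K$ denotes the distance to $K$.

Fix quadratic regions $K_1,\dots,K_m$ and real $m\times m$ matrices $A,B$. Given $T_j\in\mathcal G(K_j)$ and $f\in H^m$, the problem is to find $x\in H^m$ such that
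$$Fx:=Ax+B(T_1x_1,\dots,T_mx_m)=f. \tag{2.3}$$

The following problems are special cases.

(i) For $m=1$, we obtain the equation $Tx=f$. With $T=I-S$ and $f=0$, this is the fixed point problem for a Lipschitz mapping $S$.

(ii) The metric projection $P_C$ onto a nonempty closed convex set belongs to $\mathcal G(K)$, where $K$ is the disk with diameter $[0,1]$. So does every resolvent of a maximal monotone operator. The variational inequality for $T$ on $C$ is the system
$$x_1-P_Cx_2=0,\qquad x_2-x_1+Tx_1=0.$$

(iii) The projection form of the system in [4] is
$$g_i(a_i)=P_C[g_i(a_{i+1})-r_iT_ia_{i+1}],\qquad i\in\mathbb Z/3\mathbb Z. \tag{2.4}$$
Giving each occurrence of an operator its own unknown, we obtain (2.3) with $m=12$:
$$b_i=a_{i+1},\quad c_i=a_{i+1},\quad d_i=g_i(b_i)-r_iT_ic_i,\quad g_i(a_i)=P_Cd_i.$$

*Definition 2.2.* A *method* is a deterministic procedure that knows $A,B,K_1,\dots,K_m$, and $f$. In each *round*, it evaluates each $T_j$ at one point, chosen in any way from the earlier answers. After $n$ rounds, it returns $x^n\in H^m$. The *optimal rate* $\rho$ is the infimum of all $q\in(0,1]$ for which some method and some constant $M$ satisfy
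$$\|Fx^n-f\|\le Mq^n\|F0-f\|$$
for all $n$, all $f$, and all $T_j\in\mathcal G(K_j)$. We define $\rho_{\rm lin}$ in the same way, using only linear $T_j$.

We next describe the shape of a quadratic region. The convexity used here is that of [6].

**Lemma 2.3.** *A quadratic region $K$ is connected. Let $\Delta$ be the closed disk, possibly a point, with diameter $[\min(K\cap\mathbb R),\max(K\cap\mathbb R)]$. Then $\partial\Delta\subset K$, and the unbounded component of $\mathbb C\setminus K$ is $\mathbb C\setminus(K\cup\Delta)$.*

*Proof.* The map $\iota(z)=(\operatorname{Re}z,|z|^2)$ is a homeomorphism from the closed upper half-plane onto $\{(s,t):t\ge s^2\}$. Symbols are affine functions of $\iota(z)$, so $\iota(K)$ is convex. Thus the two symmetric halves of $K$ are connected, and they share a real point. Also, $\iota(\partial\Delta)$ is the segment joining the images of the two extreme real points. Hence $\partial\Delta\subset K$.

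If $z\notin K\cup\Delta$, choose $Q\in\mathcal Q$ with $\widehat Q(z)<0$. The set $\{\widehat Q<0\}$ is connected, meets $\mathbb R$, and misses $K$. It therefore lies outside $\Delta$, and it joins $z$ to a real ray that misses $K$. $\square$

It follows that the component $\Omega$ of $(\mathbb C\cup\{\infty\})\setminus K$ containing $\infty$ is simply connected. Let $\psi$ be the conformal map of the unit disk onto $\Omega$ with
$$\psi(w)=\gamma/w+O(1)\quad(w\to0),\qquad \gamma>0.$$
By uniqueness, $\psi$ commutes with conjugation. Put
$$K(r)=\mathbb C\setminus\psi(\{|w|<r\}),\qquad 0<r\le1.$$
These compact sets are symmetric about $\mathbb R$ and decrease to $K(1)=K\cup\Delta$ as $r\uparrow1$.

We call $K$ *normalized* if $0\in K$ and $\gamma=1$. This can be arranged by replacing $T$ with $(T-\lambda I)/\gamma$, where $\lambda\in K\cap\mathbb R$.

**Lemma 2.4.** *If $K$ is normalized, $z\in K$, and $0<|w|=s<1$, then*
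$$|z|\le4,\qquad \frac{(1-s)^2}{s}\le|\psi(w)-z|\le\frac{(1+s)^2}{s},\qquad \frac{|\psi'(w)|}{|\psi(w)-z|}\le\frac{1+s}{s(1-s)}. \tag{2.5}$$

*Proof.* By Koebe's theorems [17, Chapter 2], a univalent function $h(w)=w+O(w^2)$ on the unit disk takes every value of modulus less than $1/4$ and satisfies
$$\frac{s}{(1+s)^2}\le|h(w)|\le\frac{s}{(1-s)^2},\qquad \left|\frac{wh'(w)}{h(w)}\right|\le\frac{1+s}{1-s}.$$
Apply the first assertion to $1/\psi$ and the others to $1/(\psi-z)$. $\square$

Now let
$$\mathcal W=\{(u,v)\in\mathbb R^m\times\mathbb R^m:Au+Bv=0\}.$$
Note that $\dim\mathcal W\ge m$.

*Definition 2.5.* A *certificate of level $r$* consists of forms $Q_1,\dots,Q_m$ such that
$$\widehat Q_j\ge0\text{ on }K_j(r),\qquad \sum_{j=1}^mQ_j(u_j,v_j)<0\text{ on }\mathcal W\setminus\{0\}. \tag{2.6}$$
We denote by $R$ the infimum of the levels $r\in(0,1)$ that admit a certificate, and we put $R=1$ if there are none.

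For fixed $r$, (2.6) is a convex feasibility problem in $3m$ real variables. The next lemma is a version of the lossless S-procedure [9].

**Lemma 2.6.** *For $0<r\le1$, at least one of the following holds.*

(i) *There is a certificate of level $r$ with $\widehat Q_j>0$ on $K_j(r)$ for every $j$.*

(ii) *There are an integer $d$ and complex normal $d\times d$ matrices $Z_j$, with spectra in $K_j(r)$, such that*
$$u\longmapsto Au+B(Z_1u_1,\dots,Z_mu_m) \tag{2.7}$$
*is singular on $(\mathbb C^d)^m$.*

*In particular,* (ii) *holds if $r<R$ or if $r=R=1$.*

*Proof.* Let $\mathcal C_j$ be the convex cone generated by $(1,\operatorname{Re}z,|z|^2)$, $z\in K_j(r)$. It has a compact base and is therefore closed. Let $\mathcal E\subset\mathbb R^{3m}$ be the compact convex hull of the points $(u_j^2,u_jv_j,v_j^2)_{j=1}^m$, where $(u,v)$ runs over the unit sphere of $\mathcal W$.

If $\mathcal E$ misses $\prod_j\mathcal C_j$, strict separation gives (2.6). Adding a small multiple of $\|u\|^2$ to each form gives (i).

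Otherwise, there are $u_j,v_j\in\mathbb R^d$, not all zero, such that $Au+Bv=0$ and
$$(\|u_j\|^2,\langle u_j,v_j\rangle,\|v_j\|^2)=\sum_l\omega_{jl}(1,\operatorname{Re}z_{jl},|z_{jl}|^2).$$
Here the sums are finite, $\omega_{jl}\ge0$, and $z_{jl}\in K_j(r)$. Splitting each weight equally between $z_{jl}$ and its conjugate, we may assume that $\sum_l\omega_{jl}z_{jl}$ is real. Adding zero coordinates and zero weights, we may assume that each sum has $d$ terms.

The vectors $(\sqrt{\omega_{jl}})_l$ and $(\sqrt{\omega_{jl}}z_{jl})_l$ then have the same Hermitian Gram matrix as $u_j$ and $v_j$. Some unitary $Y_j$ maps the first pair to the second. Thus $Z_j=Y_j\operatorname{diag}(z_{jl})Y_j^*$ satisfies $Z_ju_j=v_j$. In particular $u\ne0$, which proves (ii).

Finally, (i) is impossible for $r<R$. If (i) holds for $r=1$, then by compactness the same forms give a certificate of some level below $1$. $\square$

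## 3. Main Results

We first construct an explicit scheme for the equation $Tx-tx=y$. This equation is easy when $|t|$ is large, and the scheme passes from one value of $t$ to a nearby one.

*Algorithm 1.* Let $t_0\ne0,t_1,\dots,t_k$ be real numbers. Put
$$\Phi_0(x,y)=(Tx-y)/t_0.$$
Given $\Phi_i$, define $\Phi_{i+1}(x,y)=x''$, where
$$x'=\Phi_i\bigl(x,\;y+(t_{i+1}-t_i)x\bigr),\qquad x''=\Phi_i\bigl(x',\;y+(t_{i+1}-t_i)x'\bigr). \tag{3.1}$$
Computing $\Phi_k$ takes $2^k$ evaluations of $T$.

**Lemma 3.1.** *Let $K$ be a quadratic region and $T\in\mathcal G(K)$.*

(i) *If $|t_0|\ge4\max_K|z|$ and $|t_{i+1}-t_i|\le d_K(t_i)/5$ for $i<k$, then*
$$\|y-(T-t_kI)\Phi_k(x,y)\|\le\tfrac14\|y-(T-t_kI)x\|,\qquad\forall x,y\in H.$$

(ii) *If $K$ is normalized, $r<1$, and $t\in\mathbb R\setminus K(r)$, then such numbers can be chosen with $t_k=t$ and $2^k\le C_1(1-r)^{-7.7}$, where $C_1$ is absolute.*

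*Proof.* (i) For $k=0$, put $e=y-(T-t_0I)x$. Then $\Phi_0(x,y)=x-e/t_0$, and the new residual is $Tx-T(x-e/t_0)$. Its norm is at most $\|e\|/4$.

Suppose that the assertion holds for $i$, and put $e=y-(T-t_{i+1}I)x$. This is also the initial residual of the first call in (3.1). Therefore
$$(T-t_iI)x'-(T-t_iI)x=e+\xi,\qquad\|\xi\|\le\|e\|/4.$$
The step condition keeps $d_K(t_i)$ positive, and (2.2) gives $\|x'-x\|\le5\|e\|/(4d_K(t_i))$. Hence
$$\|y-(T-t_{i+1}I)x'\|=\|-\xi+(t_{i+1}-t_i)(x'-x)\|\le\tfrac12\|e\|.$$
The second call halves the residual again.

(ii) We have $t=\psi(s)$ with $s$ real and $0<|s|<r$. We treat $s>0$, the other case being symmetric. By (2.5), $|\psi(w)|\ge16$ for $0<w\le1/18$. Thus $k=0$ suffices if $s\le1/18$.

Otherwise, start at $t_0=\psi(1/18)$ and move toward $t$ in steps of length $d_K(t_i)/5$, shortening the last step. Since $d_K$ is $1$-Lipschitz, the integral of $1/d_K$ over each full step is at least $\log(6/5)$. By (2.5), its integral over the whole interval is at most
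$$\int_{1/18}^s\frac{1+w}{w(1-w)}\,dw\le\log\frac{17}{(1-r)^2}.$$
Consequently $2^k\le2[17(1-r)^{-2}]^{\log2/\log(6/5)}$, and $\log2/\log(6/5)<3.85$. $\square$

We can now prove the main theorem.

**Theorem 3.2.** *Let $H$ be an infinite-dimensional real Hilbert space, let $K_1,\dots,K_m$ be quadratic regions, and let $A,B$ be real $m\times m$ matrices. The following are equivalent.*

(a) *Problem* (2.3) *has a solution for every $f$ and all linear $T_j\in\mathcal G(K_j)$.*

(b) *There is $M$ such that, for all $T_j\in\mathcal G(K_j)$, the mapping $F$ is bijective and*
$$\|x-y\|\le M\|Fx-Fy\|,\qquad\forall x,y\in H^m. \tag{3.2}$$

(c) *$\rho<1$.*

(d) *$R<1$.*

*Moreover, there is an absolute constant $c_0>0$ such that*
$$R\le\rho_{\rm lin}\le\rho\le1-c_0(1-R)^{10}. \tag{3.3}$$
*In particular, $1-\rho\ge c_0(1-\rho_{\rm lin})^{10}$. If every $K_j$ is a disk, then $\rho=R$.*

*Proof.* Normalizing the regions changes $A,B$, and the certificates by a linear substitution, but changes neither $F$ nor $R$. We therefore assume that all $K_j$ are normalized. In Steps 1–4, suppose that $R<r<1$, and fix a certificate of level $r$.

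*Step 1. A change of variables.* Put $\delta=(1-r)^2$. By (2.5), $K_j(r)$ contains the disk of radius $\delta$ about each point of $K_j$. In particular,
$$Q_j(1,t)\ge0\quad\text{for real }|t|\le\delta. \tag{3.4}$$
Thus $Q_j$, as a form on $\mathbb R^2$, has at most one negative eigenvalue. Since $\sum_jQ_j$ is negative definite on $\mathcal W$, each $Q_j$ has exactly one, and $\dim\mathcal W=m$. By (3.4), the other eigenvalue is positive. Orthogonal diagonalization gives $Q_j=p_j^2-q_j^2$, where
$$p_j=\alpha_j(u_j\cos\theta_j+v_j\sin\theta_j),\qquad q_j=\beta_j(v_j\cos\theta_j-u_j\sin\theta_j),$$
and $\alpha_j,\beta_j>0$.

On $\mathcal W\setminus\{0\}$ we have $|p|<|q|$. Hence $\mathcal W$ is a graph $p=Wq$ with $\|W\|<1$. The linear maps $Au+Bv$ and $p-Wq$ are both onto $\mathbb R^m$ and have the same kernel. Therefore $Au+Bv=D(p-Wq)$ for an invertible matrix $D$.

Define
$$U_j=\alpha_j(\cos\theta_j\,I+\sin\theta_j\,T_j),\qquad V_j=\beta_j(\cos\theta_j\,T_j-\sin\theta_j\,I),$$
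and let $U,V$ act coordinatewise on $H^m$. Then
$$e(x):=D^{-1}(f-Fx)=D^{-1}f+WVx-Ux. \tag{3.5}$$

*Step 2. A uniform gap.* We claim that
$$\|Vx-Vy\|\le(1-\eta)\|Ux-Uy\|,\qquad\eta=\delta/20. \tag{3.6}$$
Fix $j$, omit it from the notation, and put
$$\chi(z)=\frac{\beta(z\cos\theta-\sin\theta)}{\alpha(\cos\theta+z\sin\theta)}.$$
By (2.6), $|\chi|\le1$ on $K(r)$. For $z\in K$, the Schwarz–Pick lemma on the disk of radius $\delta$ about $z$ gives $\delta|\chi'(z)|\le1-|\chi(z)|^2$. Direct calculation gives
$$|\chi(z)|=|\chi'(z)|\,|\cos\theta+z\sin\theta|\,|z\cos\theta-\sin\theta|\le\frac{1+|z|^2}{2}|\chi'(z)|\le\frac{17}{2}|\chi'(z)|.$$
Thus $1-|\chi(z)|^2\ge2\delta|\chi(z)|/17$. If $|\chi(z)|>1-\delta/20$, the left side would be less than $\delta/10$ and the right side greater than $\delta/10$. Hence $|\chi|\le1-\eta$ on $K$, which proves (3.6).

By (3.5) and (3.6), $\|e(x)-e(y)\|\ge\eta\|Ux-Uy\|$. Also,
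$$x_j=\alpha_j^{-1}\cos\theta_j\,U_jx_j-\beta_j^{-1}\sin\theta_j\,V_jx_j.$$
Together with (3.6), these relations give (3.2), with $M$ independent of the operators.

*Step 3. The iteration.* Start from $x=0$. Given $x$, compute $e=e(x)$ and find, for all $j$ in parallel, points $x_j^+$ such that
$$U_jx_j^+-U_jx_j=e_j+\xi_j,\qquad\|\xi_j\|\le\tfrac\eta4\|e_j\|. \tag{3.7}$$

If $\sin\theta_j=0$, then $U_j$ is a multiple of $I$, and we take $\xi_j=0$. Otherwise, $U_j$ is a nonzero multiple of $T_j-tI$, where $t=-\cot\theta_j$. Since $\widehat Q_j(t)<0$, we have $t\notin K_j(r)$. By Lemma 3.1, (3.7) is achieved by $\lceil\log_4(4/\eta)\rceil$ successive applications of Algorithm 1, starting from $x_j$.

Thus the passage from $x$ to $x^+$ takes at most $J=C_2(1-r)^{-8}$ rounds, with an absolute constant $C_2\ge1$. From (3.5), we obtain $e(x^+)=W(Vx^+-Vx)-\xi$. Consequently,
$$\|e(x^+)\|\le\left[(1-\eta)\left(1+\tfrac\eta4\right)+\tfrac\eta4\right]\|e\|\le\left(1-\tfrac\eta2\right)\|e\|.$$
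By (3.2), the iterates form a Cauchy sequence, and their limit solves (2.3). This proves (b), and hence (a). Furthermore,
$$\rho\le(1-\eta/2)^{1/J}\le1-\frac{\eta}{2J}=1-\frac{(1-r)^{10}}{40C_2}.$$
Letting $r\downarrow R$ proves (c) and the last inequality in (3.3).

*Step 4. Disks.* If all regions are disks, normalize them to be the unit disk. Then $K_j(r)=\{|z|\le1/r\}$, so $Q_j(u,v)\ge0$ whenever $u^2/r^2-v^2\ge0$. The classical S-lemma gives $\omega_j\ge0$ such that $Q_j(u,v)\ge\omega_j(u^2/r^2-v^2)$ on $\mathbb R^2$.

The forms on the right are again a certificate, and Step 1 shows that $\omega_j>0$. For this certificate, $U_j=r^{-1}\sqrt{\omega_j}\,I$ and $V_j=\sqrt{\omega_j}\,T_j$. Each iteration takes one round and satisfies $\|e(x^+)\|\le r\|e(x)\|$. Hence $\rho\le R$.

*Step 5. Linear examples.* It remains to treat $R=1$ and to prove $\rho_{\rm lin}\ge R$ when $0<R<1$. In the first case, put $r=\sigma=1$. In the second, take any $r\in(0,R)$ and put $\sigma=\log(1/r)$. Let $Z_j$ be given by Lemma 2.6(ii).

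For $z\in K_j(r)$, define an analytic function $h_z$ on the half-plane $\operatorname{Re}s>0$ as follows.

- If $z\in K_j$, let $h_z\equiv z$.
- If $z\in K_j(1)\setminus K_j$, let $h_z$ map the half-plane conformally onto the interior of the disk $\Delta$ of Lemma 2.3, with $h_z(\sigma)=z$.
- Otherwise, $r<1$ and $z=\psi_j(e^{i\vartheta}e^{-\tau\sigma})$ for some real $\vartheta$ and some $\tau\in(0,1]$. Let $h_z(s)=\psi_j(e^{i\vartheta}e^{-\tau s})$.

In every case, $h_z(\sigma)=z$, the function $e^{-s}h_z(s)$ is bounded, and almost all boundary values of $h_z$ lie in $K_j$. In the third case, this follows from (2.5) and the fact that boundary values of $\psi_j$ lie on the boundary of its image. If $r=1$, then $h_z$ itself is bounded.

Let $Z_j(s)$ be the normal matrix obtained from $Z_j$ by replacing each eigenvalue $z$ with $h_z(s)$. Regard $E=L^2(\mathbb R;\mathbb C^d)$ as a real Hilbert space, and write
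$$\widetilde x(s)=\int_{\mathbb R}e^{-st}x(t)\,dt.$$
Let $L_j$ be the operator on $E$ that multiplies the Fourier transform $\widetilde x(i\omega)$ by $Z_j(i\omega)$. By Plancherel's theorem, $Q(x,L_jx)\ge0$ whenever $\widehat Q\ge0$ on $K_j$.

Let $E_n\subset E$ consist of the functions supported in $[-n,\infty)$. Since $e^{-s}Z_j(s)$ is bounded and analytic, the Paley–Wiener theorem gives
$$L_jE_n\subset E_{n+1},\qquad \widetilde{L_jx}(\sigma)=Z_j\widetilde x(\sigma)\quad(x\in E_n). \tag{3.8}$$

Choose a unit vector $\zeta\in(\mathbb C^d)^m$ orthogonal to the range of (2.7), and put $f=\zeta\mathbf 1_{[0,1]}$. Form $F$ with $T_j=L_j$. For $x\in E_n^m$, (3.8) gives $\zeta^*\widetilde{Fx}(\sigma)=0$. The Cauchy–Schwarz inequality now yields
$$\frac{1-e^{-\sigma}}{\sigma}=\bigl|\zeta^*(\widetilde f-\widetilde{Fx})(\sigma)\bigr|\le\frac{e^{\sigma(n+1)}}{\sqrt{2\sigma}}\|f-Fx\|.$$
Thus, for a constant $c_\sigma>0$,
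$$\|Fx-f\|\ge c_\sigma e^{-\sigma n},\qquad\forall x\in E_n^m. \tag{3.9}$$

*Step 6. The case $R=1$.* Here $Z_j(s)$ is bounded, so $L_jE_0\subset E_0$. Since $0\in K_j$, the operators $L_j\oplus0$ on $E_0\oplus H\cong H$ are linear members of $\mathcal G(K_j)$. By (3.9) with $n=0$, every residual has norm at least $c_\sigma$. Hence (a), (b), and (c) all fail, and $\rho_{\rm lin}=\rho=1$.

*Step 7. The lower bound for $0<R<1$.* Fix a method and an integer $n$. Extend each $L_j$ by zero to $E\oplus H$. We construct a linear isometry $O$ from $H$ onto $E\oplus H$ while the method runs on the operators $O^{-1}L_jO$ and the right-hand side $(O^{-1}f_i)_i$.

After $k$ rounds, $O$ will be defined on a finite-dimensional subspace and will take values in $E_k\oplus H$. Initially, choose it so that its range is the span of $f_1,\dots,f_m$.

In round $k+1$, extend $O$ to the query points by sending the new orthonormal directions to orthonormal vectors in $\{0\}\oplus H$ that are orthogonal to its present range. By (3.8), applying the $L_j$ to the images of the query points gives vectors in $E_{k+1}\oplus H$. Extend $O^{-1}$ isometrically to these vectors, and return their preimages as the answers.

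After round $n$, treat the components of $x^n$ in the same way as query points. Then extend $O$ to an isometry from $H$ onto $E\oplus H$. This is possible because the two orthogonal complements have the same dimension.

The resulting linear operators belong to $\mathcal G(K_j)$ and reproduce all the answers. Since $Ox_j^n\in E_n\oplus H$, (3.9) shows that the final residual is at least $c_\sigma r^n$, while the initial residual is $1$. As $n$ and the method were arbitrary, $\rho_{\rm lin}\ge r$. Letting $r\uparrow R$ completes the proof. $\square$

*Remark 3.3.* Steps 1–4 hold in every real Hilbert space, and the coefficients of the iteration depend only on $A,B$, and the regions. They also apply when some of the operators coincide. Infinite dimension and independence are used only for the negative statements.

For one equation, the criterion and the number $R$ are explicit.

**Corollary 3.4.** *Let $K$ be a quadratic region. Every $T\in\mathcal G(K)$ has a zero if and only if the real points of $K$ are all positive or all negative. In that case, the optimal rate for $Tx=f$ satisfies*
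$$e^{-G(0)}\le\rho\le1-c_0\bigl(1-e^{-G(0)}\bigr)^{10},$$
*where $G=-\log|\psi^{-1}|$ is the Green function of $\Omega$ with pole at infinity.*

*Proof.* Here $\mathcal W=\{v=0\}$. A certificate is a form with $\widehat Q(0)<0$ and $\widehat Q\ge0$ on $K(r)$. It exists exactly when $0\notin K(r)$, since we may then take $\widehat Q(z)=|z|^2-\varepsilon$. Thus $R=e^{-G(0)}$ if $0\in\Omega$, and $R=1$ otherwise. Now apply Lemma 2.3 and Theorem 3.2, noting that $\mathcal G(K)$ is closed under adding constants. $\square$

Monotonicity says that the angle between $x-y$ and $Tx-Ty$ is at most $\pi/2$. The next result shows that the cost remains polynomial in the condition number for every fixed angle below $\pi$.

**Corollary 3.5.** *Let $0<\phi\le\pi/2$, $\nu>0$, and $\kappa=\mu/\nu\ge2$. Consider the mappings $T:H\to H$ such that, for all $x,y$,*
$$\nu\|x-y\|\le\|Tx-Ty\|\le\mu\|x-y\|,$$
$$\langle Tx-Ty,x-y\rangle\ge-\cos\phi\,\|Tx-Ty\|\,\|x-y\|.$$
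*For the equation $Tx=f$, the optimal number of evaluations per unit of logarithmic accuracy satisfies*
$$\tfrac14(\kappa\sin\phi)^{\pi/(2\phi)}\le\frac1{\log(1/\rho)}\le4(24\kappa)^{3.5/\sin\phi}. \tag{3.10}$$

*Proof.* The class is $\mathcal G(K)$ for
$$K=\{\nu\le|z|\le\mu,\ |\arg z|\le\pi-\phi\}.$$
This is a quadratic region, because the angle condition is equivalent to $|z+t|\ge t\sin\phi$ for all $t>0$.

For the upper bound, take $t_i=-4\mu(1-\frac15\sin\phi)^i$ until $|t_i|\le\nu/6$, and then take one more step to $0$. These numbers satisfy Lemma 3.1(i), and $k\le2+5\log(24\kappa)/\sin\phi$. The bound follows because $5\log2<3.5$.

For the lower bound, scale so that $\mu=1$. Since $K\supset[1/2,1]$, comparison with the Green function of this segment gives $G\le\log15<3$ on $\Omega\cap\{|z|\le1\}$. Put $a=\nu/\sin\phi$. By Corollary 3.4, it suffices to prove $G(0)\le4a^{\pi/(2\phi)}$, and we may assume that $a<1$.

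The open set $\Omega'=\Omega\cap\{|z|<1\}\cap\{|z-a|<1\}$ contains $0$ and lies in the sector $|\arg(a-z)|<\phi$. Its boundary points outside $K$ lie on the arc $|z-a|=1$ inside this sector. The function
$$\omega(z)=\frac4\pi\operatorname{Re}\arctan\bigl((a-z)^{\pi/(2\phi)}\bigr)$$
is positive and harmonic on $\Omega'$ and equals $1$ on that arc. Since $G$ tends to zero at $K$, the maximum principle gives $G(0)\le3\omega(0)\le4a^{\pi/(2\phi)}$. $\square$

Both exponents in (3.10) have order $1/\phi$. The lower bound is a linear estimate of the kind studied in [10–12], and the new assertion is the upper bound for nonlinear operators. For this class, the product of the cohypomonotonicity modulus and the Lipschitz constant is $\kappa\cos\phi$, which can be arbitrarily far above the threshold $1$ in [14].

We return to systems of variational inequalities. These contain metric projections rather than arbitrary resolvents, and the same operator may occur more than once. The criterion remains exact for uniform stability.

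**Corollary 3.6.** *Suppose that each operator in* (2.3) *is of one of two kinds:*

(i) *the projection onto an arbitrary nonempty closed convex set, with $K_j$ the disk with diameter $[0,1]$;*

(ii) *an arbitrary member of $\mathcal G(K_j)$, where the quadratic region $K_j$ is defined by finitely many forms* (2.1) *with $c\le0$, whose symbols are all positive at some real point.*

*Specified operators of the same kind and with the same region may be required to coincide. Then* (3.2) *holds with one constant for all such data if and only if $R<1$. In that case, the system is uniquely solvable, and its optimal rate is at most $1-c_0(1-R)^{10}$.*

*Proof.* Sufficiency and the last assertion follow from Theorem 3.2.

Suppose that $R=1$. All regions are convex, so $K_j(1)=K_j$. Lemma 2.6 gives normal matrices $Z_j$ with spectra in $K_j$, and $u\ne0$ such that $Au+Bv=0$, where $v_j=Z_ju_j$. Regard $\mathbb C^d$ as a real subspace of $H$. Choose orthonormal vectors $e_1,\dots,e_m$ perpendicular to it, and put $a_j=2te_j$, with $t$ large.

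For a group $J$ of coinciding projections, take
$$C=\operatorname{conv}\{te_j,\ te_j+v_j:j\in J\}.$$
We have $\langle u_j-v_j,v_j\rangle\ge0$. Testing the projection inequality at the vertices gives, for large $t$,
$$P_Ca_j=te_j,\qquad P_C(a_j+u_j)=te_j+v_j.$$

For a group $J$ of the second kind, let $\lambda$ be the real point in (ii), and extend $Z_j$ by $\lambda I$ on the orthogonal complement. Given $\varepsilon\in(0,1)$, choose a smooth compactly supported $\varphi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\|u\|]$ and satisfies $|s\varphi'(s)|\le\varepsilon^2$. Put
$$Tx=\lambda x+(1-\varepsilon)\sum_{j\in J}\varphi(\|x-a_j\|)(Z_j-\lambda I)(x-a_j).$$
For large $t$, the summands have disjoint supports. Each derivative $T'(x)$ is then within $O(\varepsilon^2)$ of an operator $L=(1-s)\lambda I+sZ_j$ with $0\le s\le1-\varepsilon$.

Every defining form is concave in its second argument, so $Q(h,Lh)\ge\varepsilon\widehat Q(\lambda)\|h\|^2$. For small $\varepsilon$, it follows that $Q(h,T'(x)h)\ge0$. Integrating along segments and using concavity again, we obtain $T\in\mathcal G(K_j)$.

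For these data, $T_j(a_j+u_j)-T_ja_j=v_j+O(\varepsilon)$ for every $j$. Hence $F(a+u)-Fa=O(\varepsilon)$, while $u\ne0$ is fixed. No constant in (3.2) works for all $\varepsilon$. $\square$

*Example 3.7.* In (2.4), let $T_i$ be $\nu_i$-strongly monotone and $\mu_i$-Lipschitz, and let $g_i$ be $\lambda_i$-strongly monotone and $\delta_i$-Lipschitz, with $\nu_i<\mu_i$ and $\lambda_i<\delta_i$. Corollary 3.6 applies for all values of these constants and of the $r_i$. The proof in [4] rests on the inequalities
$$p_i:=\sqrt{1-2\lambda_i+\delta_i^2}<1,\qquad \prod_{i=1}^3\frac{p_i+\sqrt{1-2r_i\nu_i+r_i^2\mu_i^2}}{1-p_i}<1.$$
They make one passage around the cycle a contraction, even with independent copies of the operators and an arbitrary right-hand side. By Theorem 3.2, they are therefore a sufficient condition for $R<1$.

*Remark 3.8.* The exponent $10$ in (3.3) has not been optimized, and we do not determine the exact exponent in (3.10). The lower bound $\rho\ge R$ concerns deterministic methods and independently varying operators. It is not asserted for the restricted data of Corollary 3.6.

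## References

[1] G. Stampacchia, "Formes bilinéaires coercitives sur les ensembles convexes," *Comptes Rendus de l'Académie des Sciences*, vol. 258, pp. 4413–4416, 1964.

[2] M. A. Noor, "General variational inequalities," *Applied Mathematics Letters*, vol. 1, pp. 119–122, 1988.

[3] R. U. Verma, "General convergence analysis for two-step projection methods and applications to variational problems," *Applied Mathematics Letters*, vol. 18, pp. 1286–1292, 2005.

[4] I. Inchan and N. Petrot, "System of general variational inequalities involving different nonlinear operators related to fixed point problems and its applications," *Fixed Point Theory and Applications*, vol. 2011, Article ID 689478, 2011.

[5] E. K. Ryu, R. Hannah, and W. Yin, "Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry," *Mathematical Programming*, vol. 194, pp. 569–619, 2022.

[6] R. Pates, "The scaled relative graph of a linear operator," arXiv:2106.05650, 2021.

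[7] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Transactions on Automatic Control*, vol. 42, pp. 819–830, 1997.

[8] T. Chaffey, F. Forni, and R. Sepulchre, "Graphical nonlinear system analysis," *IEEE Transactions on Automatic Control*, vol. 68, 2023.

[9] A. Megretski and S. Treil, "Power distribution inequalities in optimization and robustness of uncertain systems," *Journal of Mathematical Systems, Estimation, and Control*, vol. 3, pp. 301–319, 1993.

[10] T. A. Driscoll, K.-C. Toh, and L. N. Trefethen, "From potential theory to matrix iterations in six steps," *SIAM Review*, vol. 40, pp. 547–578, 1998.

[11] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, and G. Gidel, "Accelerating smooth games by manipulating spectral shapes," in *Proceedings of AISTATS*, 2020.

[12] C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, and J. Urschel, "A new angle on matrix-vector complexity," arXiv:2611.31955, 2026.

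[13] B. Evens, P. Pas, P. Latafat, and P. Patrinos, "Convergence of the preconditioned proximal point method and Douglas–Rachford splitting in the absence of monotonicity," arXiv:2305.03605, 2023.

[14] A. Alacaoglu, D. Kim, and S. J. Wright, "Revisiting inexact fixed-point iterations for min-max problems: stochasticity and structured nonconvexity," in *Proceedings of ICML*, 2024.

[15] Yu. L. Gaponenko, "The parameter-extension method for an equation of the second kind with a Lipschitz-continuous and monotonic operator," *USSR Computational Mathematics and Mathematical Physics*, vol. 26, 1986.

[16] A. S. Nemirovsky, "Information-based complexity of linear operator equations," *Journal of Complexity*, vol. 8, pp. 153–175, 1992.

[17] P. L. Duren, *Univalent Functions*, Springer, New York, 1983.
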